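# The Limits of Seeking Flat Minima: Tight Query Bounds for Convex Robust Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cha et al. bound the domain generalization gap by the robust risk, the largest training loss within distance $\gamma$ of a parameter. They propose dense weight averaging (SWAD) as a heuristic for reducing it. We ask how well any optimizer can reduce this risk, in the worst case over smooth convex losses in $d$ dimensions.

On strongly convex losses with fixed condition number $\kappa$, plain empirical risk minimization approximates the leading term of their bound within the factor $(1+\sqrt\kappa)^2/4$. No algorithm making $e^{o(d)}$ local queries has a better factor. If we accept a smaller radius, $Q$ queries can secure the fraction $(1+o(1))\sqrt{2\ln Q/d}$ of $\gamma$, and no more. This holds when $Q\to\infty$, $\ln Q=o(d)$, and the flat solution lies within $O(\gamma)$ of the initial point.

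Dense averaging with random probes attains this fraction. An idealized SWAD, with isotropic gradient noise and an unbounded window, obtains only $O(1/d)$. Access to the code of the loss does not remove the barrier: unless NP = RP, no polynomial-time algorithm improves the factor above or secures the fraction $d^{-1/4+\varepsilon}$.

## 1 Introduction

A deployed model rarely sees the distribution it was trained on. Domain generalization (DG) asks for models that tolerate this change, and empirical risk minimization (ERM) has proved a hard baseline to beat [2]. Flat minima offer one route forward. If a new domain displaces the loss landscape slightly, a parameter deep inside a wide basin keeps a low loss [3].

Cha et al. [1] formalize this through robust risk minimization (RRM), an objective also studied in [4, 5]. Their DG bound is stated for the exact RRM solution, while their algorithm, SWAD, averages the iterates of an ordinary optimizer. They list the missing guarantee for SWAD as a limitation and leave room for a better solver. We determine how much room there is.

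Earlier work answers this only in part. Schliserman et al. [6] show that sharpness-aware minimization (SAM) can stop at a sharp minimum of a smooth convex loss. They also show that gradient descent on the robust risk reaches a flat minimum at a dimension-free rate, given an exact maximizer over the ball at each step. Norton and Royset [5] replace this maximizer heuristically by the worst of several random perturbations. In convex geometry, Brieden et al. [7] use hidden spherical caps to identify $\sqrt{d/\log d}$ as the accuracy barrier for estimating the radii of a convex body with polynomially many queries. Estimating a radius differs from finding a center, however. For a body symmetric about the origin, the best center is known in advance.

**Table 1: Worst-case fraction of the flat radius that is recovered.** Losses are nonnegative, smooth and convex, and vanish on a $\gamma$-ball centered within $O(\gamma)$ of the origin. Rows with $Q$ assume $Q\to\infty$ and $\ln Q=o(d)$.

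| Method | Fraction | Source |
|---|---|---|
| An arbitrary ERM solution | $0$ | any boundary point of the basin |
| Dense averaging with isotropic noise, long window | $O(1/d)$ | Theorem 4 |
| Dense averaging with probes, $Q$ queries | at least $(1-o(1))\sqrt{2\ln Q/d}$ | Theorem 5 |
| Any algorithm with $Q$ queries | at most $(1+o(1))\sqrt{2\ln Q/d}$ | Theorem 2 |
| Polynomial time, given the code of the loss | below $d^{-1/4+\varepsilon}$ unless NP = RP | Theorem 3 |

**Contribution.** We prove lower bounds for *finding* a flat minimum that apply to every optimizer with local access to the loss, and we match their leading constants. To our knowledge, these are the first such bounds for RRM. We also prove computational versions, and we show that idealized SWAD falls short of the optimal radius by a factor of order at least $\sqrt d$. The hidden-cap principle comes from the literature on radii [7]. Converting query bounds into hardness through list decoding is an idea of Dobzinski and Vondrák [8], who used it for submodular optimization.

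## 2 A Theoretical Relationship between Flatness and Computation

Let $\mathcal E:\mathbb R^d\to\mathbb R$ be the empirical risk over the training domains, with $d\ge3$. All norms are Euclidean, and $\beta$-smooth means that the gradient is $\beta$-Lipschitz. For $\gamma>0$, define the robust risk and the *robust gap* by

$$\mathcal E^\gamma(\theta)=\max_{\|\Delta\|\le\gamma}\mathcal E(\theta+\Delta),\qquad G_\gamma(\theta)=\mathcal E^\gamma(\theta)-\min\mathcal E .$$

Theorem 2 of [1] bounds the excess target risk of the RRM solution by $\min G_\gamma$, plus divergence and confidence terms. For another output $\hat\theta$, the same argument gives $G_\gamma(\hat\theta)$ in place of $\min G_\gamma$. This is the only term of the bound that the optimizer controls.

An *algorithm with $Q$ queries* may be randomized and adaptive. It knows $\gamma$ and the class of losses, and it may output any point. A query at $\theta$ returns all local information there, including the value and every derivative that exists. Formally, two losses that agree near $\theta$ give the same answer.

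The model covers SGD, Adam, SAM with any number of ascent steps, and SWAD. To see this, give all training and validation examples the same loss and count each evaluation as a query.

We first ask for a small robust gap at the prescribed radius.

**Theorem 1.** *Let $\kappa=\beta/\mu>1$ and $C_\kappa=(1+\sqrt\kappa)^2/4$. Consider $\mu$-strongly convex, $\beta$-smooth losses.*

*(a) The ERM solution always satisfies $G_\gamma(\theta_{\rm ERM})\le C_\kappa\min G_\gamma$.*

*(b) For each $\varepsilon>0$ there is $c=c(\kappa,\varepsilon)>0$ with the following property. For every algorithm with $Q$ queries, there is a loss in the class on which*

$$G_\gamma(\hat\theta)>(C_\kappa-\varepsilon)\min G_\gamma$$

*with probability at least $1-2(Q+1)e^{-cd}$.*

The proof is in Appendix A.2. In the worst case, ignoring flatness altogether is therefore an optimal way to approximate RRM with subexponentially many queries. The hard loss is an asymmetric valley, in the spirit of [9], whose steep side is almost never seen.

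A solver might still deliver flatness at a smaller radius. The next theorem limits that radius.

**Theorem 2.** *Let $0<s\le t<1$. For every algorithm with $Q$ queries, there are a nonnegative convex $1$-smooth loss, a unit vector $u$, and a point $\theta^*$ with $\|\theta^*\|\le\gamma$ and $\mathcal E^\gamma(\theta^*)=0$, such that the following holds. With probability at least $1-2Qe^{-dt^2/2}-2e^{-ds^2/2}$,*

$$\mathcal E^\rho(\hat\theta)\ \ge\ \mathcal E(\hat\theta+\rho u)\ \ge\ \tfrac12\big(\rho-(1+t)(t+3s)\gamma\big)_+^2\qquad\text{for all }\rho\in[0,\gamma].$$

The proof is in Appendix A.3. For example, take $d=2.3\times10^7$, the size of ResNet-50, and $Q=10^{12}$. With $t=0.0017$ and $s=0.0007$, the output is flat over less than $0.4\%$ of the available radius with probability at least $0.98$.

The direction $u$ is fixed before the run, so the theorem also describes a domain shift. Let the target risk be the displaced landscape $\mathcal E(\theta+\gamma u)$. Every RRM solution has target risk zero. With $e^{o(d)}$ queries, the output has target risk at least $(1-o(1))\gamma^2/2$ with high probability. By smoothness, even the worst ERM solution has target risk at most $\gamma^2/2$.

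One might hope to escape these bounds by inspecting the loss. Say that a loss is *given by code* if the algorithm receives $d$ in unary, a rational $\gamma$, and a program. On rational input $\theta$, the program returns the value and gradient to any requested number of bits, within a fixed polynomial time bound.

**Theorem 3.** *Fix a rational $\kappa>1$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following with probability at least $2/3$ for losses given by code.*

*(a) $G_\gamma(\hat\theta)\le(C_\kappa-\varepsilon)\min G_\gamma$ for every $1$-strongly convex, $\kappa$-smooth loss.*

*(b) $\mathcal E^{\alpha\gamma}(\hat\theta)=0$ with $\alpha=d^{-1/4+\varepsilon}$, for every nonnegative convex $1$-smooth loss that has $\mathcal E^\gamma(\theta^*)=0$ at some $\|\theta^*\|\le\gamma$.*

The proof is in Appendix A.4. By Theorem 1(a), the constant in part (a) is exact.

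## 3 Reaching the Limit by Dense Averaging

We now compare weight averaging with the limit in Theorem 2.

### 3.1 A baseline method: averaging noisy gradient descent

We idealize SWAD as the uniform average $\bar\theta_T=\frac1T\sum_{j=1}^T\theta_j$ of the iterates

$$\theta_{j+1}=\theta_j-\eta\nabla\mathcal E(\theta_j)+\sigma g_j,\qquad g_j\sim N(0,I_d)\ \text{independent}.\tag{1}$$

We let $T\to\infty$, which removes the sampling error that dense averaging is designed to reduce. Let $\operatorname{rad}(\theta)$ be the largest $\rho$ with $\mathcal E^\rho(\theta)=0$, or zero if there is none.

**Theorem 4.** *There is a nonnegative convex $1$-smooth loss with $\mathcal E^\gamma(\theta^*)=0$ at some $\|\theta^*\|\le\gamma$ such that, for every initial point, every $\eta\in(0,1]$ and every $\sigma>0$,*

$$\limsup_{T\to\infty}\ \mathbb E\operatorname{rad}(\bar\theta_T)\le\frac{120\,\gamma}{d-2}.$$

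The proof is in Appendix A.5. The basin is a cone. Noise pushes the iterates toward its rim, so their average lies just above its base. No tuning of $\eta$ and $\sigma$ prevents this.

The order $1/d$ is also what the diffusion approximation of (1) guarantees. For a nonnegative convex loss whose zero set is compact and contains a $\gamma$-ball, the mean of the density proportional to $e^{-\mathcal E/\tau}$ tends to the centroid of that set as $\tau\to0$. By the Minkowski–Radon inequality [14], the distance from the centroid to a supporting hyperplane is at least $1/(d+1)$ of the width in that direction. The centroid thus has radius at least $2\gamma/(d+1)$.

### 3.2 Dense averaging with random probes

The remedy is to use noise to test the neighborhood without letting it accumulate in the iterate. We take the sampled inner maximization of Norton and Royset [5] and make three changes. We shrink the probe radius slightly, use normalized steps [15], and average every iterate.

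> **Algorithm 1.** The inputs are $\gamma$, a slack $\delta\in(0,1)$, and integers $T,m$. Set $\theta_1=0$. For $j=1,\dots,T$:
>
> 1. Query $m$ independent uniform points on the sphere of radius $(1-\delta)\gamma$ around $\theta_j$.
> 2. Let $y_j$ be a point with the largest loss among them, and let $v_j=\nabla\mathcal E(y_j)$.
> 3. If $v_j=0$, return $\theta_j$. Otherwise set $\eta_j=\delta\gamma/\|v_j\|$ and $\theta_{j+1}=\theta_j-\eta_jv_j$.
>
> Return $\sum_j\eta_j\theta_j/\sum_j\eta_j$.

### 3.3 Analysis of probing and flatness

Let $p(t)=\mathbb P(\xi_1\ge t)$, where $\xi$ is uniform on the unit sphere of $\mathbb R^d$.

**Theorem 5.** *Let $\mathcal E$ be convex and differentiable, and let $R>0$ and $t\in(0,1)$. If $T\ge(R/\delta)^2$, then with probability at least $1-Te^{-mp(t)}$ the output of Algorithm 1 satisfies*

$$\mathcal E^{(1-\delta)t\gamma}(\hat\theta)\le\min_{\|\theta\|\le R\gamma}\mathcal E^\gamma(\theta).$$

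The proof is in Appendix A.6. There is no additive error, and the loss need not be constant on any ball. For fixed $R$, taking $t=d^{-1/2}$ gives a fraction of order $d^{-1/2}$ with a number of queries independent of $d$. Larger budgets meet the lower bound, including its constant.

**Corollary 6.** *Fix $R\ge1$. Let $Q^*(\alpha,d)$ be the fewest queries with which an algorithm achieves $\mathcal E^{\alpha\gamma}(\hat\theta)\le\min_{\|\theta\|\le R\gamma}\mathcal E^\gamma(\theta)$, with probability at least $2/3$, on every convex $1$-smooth loss. If $\alpha\to0$ and $\alpha^2d\to\infty$, then*

$$\ln Q^*(\alpha,d)=(1+o(1))\,\frac{\alpha^2d}{2}.$$

## 4 Discussion and Limitations

**The lower bounds are worst-case statements.** They do not contradict the measured gains of SWAD or its DG bound. They show that a stronger solver guarantee must use structure beyond convexity and smoothness. They extend to any larger class of losses, whereas the upper bounds need convexity.

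**Sampled flatness does not certify robust risk.** The flatness plots in [1] use 100 random perturbations, and these are queries too. At the origin of the loss in Theorem 2, 100 random perturbations of length $\gamma$ all have zero loss with probability at least $1-200e^{-dt^2/2}$. For small $t$, the robust risk there is nevertheless close to $\gamma^2/2$.

**Theorem 4 concerns an idealization.** It does not cover Adam, anisotropic noise, or short windows chosen by validation. Theorems 1 and 2 cover all of these. Also, the gain of Algorithm 1 comes from its probes. Its proof applies equally to the iterate with the smallest value of $\mathcal E(y_j)$.

**One exponent remains open.** For losses given by code, Theorem 3(b) has exponent $1/4$, while the query bound has exponent $1/2$. We do not close this gap.

## 5 Concluding Remarks

The exact RRM solution in the DG bound is out of reach of efficient optimizers, even for smooth, strongly convex losses. At the prescribed radius, ERM already has the best worst-case ratio. At smaller radii, idealized SWAD can be improved from a fraction $O(1/d)$ to $\sqrt{2\ln Q/d}$, and asymptotically no algorithm with $Q$ queries does better.

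## A Proof of Theorems

### A.1 Technical Lemmas

We use two cap estimates:

$$p(t)\le e^{-dt^2/2},\qquad p(t)\ge c_0\big(1-(t+d^{-1/2})^2\big)^{d/2}\quad\text{if }t+d^{-1/2}\le1.\tag{2}$$

Here $c_0>0$ is universal. The first estimate is [13, Lemma 2.2]. For the second, $\xi_1$ has density $c_d(1-x^2)^{(d-3)/2}$ with $c_d\ge c_0\sqrt d$, and we integrate it over $[t,t+d^{-1/2}]$.

Call a unit vector $u$ *$t$-hidden from* $\theta$ if $\theta=0$ or $|\langle u,\theta\rangle|<t\|\theta\|$.

**Lemma 1 (hiding).** *Let $\mathcal E_0$ be a loss. Suppose that, for each unit vector $u$, the loss $\mathcal E_u$ agrees with $\mathcal E_0$ near every point from which $u$ is $t$-hidden. Then for every algorithm with $Q$ queries there is $u$ such that, in the run on $\mathcal E_u$, the vector $u$ is $s$-hidden from the output with probability at least $1-2Qp(t)-2p(s)$.*

*Proof.* Fix the random seed and run the algorithm on $\mathcal E_0$. Draw $u$ uniformly and independently. By a union bound, with the stated probability $u$ is $t$-hidden from all queries and $s$-hidden from the output. On this event, induction over the queries shows that the run on $\mathcal E_u$ is identical. Average over the seed, and fix a $u$ that attains at least the average probability. ∎

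**Lemma 2 (a hidden valley).** *For $\kappa>1$ and $t\in(0,1)$, set*

$$b=\frac{\kappa-1}{t+(1+t)^2},\qquad a=1+bt,\qquad \mathcal E_0(\theta)=\frac a2\|\theta\|^2,$$

$$\mathcal E_u(\theta)=\mathcal E_0(\theta)+\frac b2\Big(\langle u,\theta\rangle-t\sqrt{1+\|\theta\|^2}\Big)_+^2 .$$

*These losses are $1$-strongly convex and $\kappa$-smooth, and they satisfy the hypothesis of Lemma 1. Given $\varepsilon>0$, there is $t_0(\kappa,\varepsilon)\in(0,1)$ such that the following holds for $t\le t_0$. If $u$ is $t$-hidden from $\theta$, then $G_1(\theta)>(C_\kappa-\varepsilon)\min G_1$ for the loss $\mathcal E_u$.*

*Proof.* Write $N=\sqrt{1+\|\theta\|^2}$ and $\phi=\langle u,\theta\rangle-tN$. If $u$ is $t$-hidden from $\theta$, then $\phi<0$ near $\theta$, so the two losses agree there.

The gradient of $\mathcal E_u$ is locally Lipschitz. Its Hessian is $aI$ where $\phi<0$. Where $\phi>0$, it is

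$$aI+b\nabla\phi\nabla\phi^\top-bt\phi\nabla^2N.$$

We have $\|\nabla\phi\|\le1+t$, $\phi\le N$, and $0\preceq\nabla^2N\preceq I/N$. So almost everywhere the Hessian lies between $(a-bt)I=I$ and $(a+b(1+t)^2)I=\kappa I$. This gives strong convexity and smoothness. Note that $\min\mathcal E_u=0$, and that $a\to1$ and $b\to\kappa-1$ as $t\to0$.

*A flat point exists.* Let $h=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\|\Delta\|\le1$ and $z=\langle u,\Delta\rangle$,

$$2\mathcal E_u(-hu+\Delta)\le a(1+h^2-2hz)+b(z-h)_+^2 .$$

The right side is convex in $z\in[-1,1]$. Its endpoint values are $a(1+h)^2$ and $(a+b)(1-h)^2$, and both tend to $\kappa/C_\kappa$. Hence $2\min G_1\le\kappa/C_\kappa+o(1)$ as $t\to0$.

*Points from which $u$ is hidden are sharp.* Let $u$ be $t$-hidden from $\theta$, and put $x=\|\theta\|$. If $x\ge1+\sqrt\kappa$, then $2\mathcal E_u(\theta+u)\ge\kappa$. Otherwise,

$$\|\theta+u\|^2\ge x^2-2tx+1\ge1-t^2,$$

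$$\phi(\theta+u)\ge1-tx-t(2+x)\ge1-t(4+2\sqrt\kappa).$$

In both cases $2G_1(\theta)\ge\kappa-o(1)$. The error terms depend only on $t$ and $\kappa$, which proves the claim. ∎

**Lemma 3 (a hidden basin).** *Let $B$ be the closed unit ball, let $0<s\le t<1$, and set*

$$K_u=\operatorname{conv}\big(B\cup\{-u/t\}\big)\cap\{\theta:\langle u,\theta\rangle\le t\},\qquad r=\frac{1+t^2}{1+t}.$$

*(i) The losses $\mathcal E_u=\frac12\operatorname{dist}(\cdot,K_u)^2$ and $\mathcal E_0=\frac12\operatorname{dist}(\cdot,B)^2$ are convex and $1$-smooth, and they satisfy the hypothesis of Lemma 1.*

*(ii) $K_u$ contains a ball of radius $r$ whose center has norm at most $r$.*

*(iii) If $u$ is $s$-hidden from $\theta$, then $\operatorname{dist}(\theta+\rho u,K_u)\ge\rho-t-3s$ for all $\rho\in[0,1]$.*

*Proof.* If $v$ is a unit vector with $|\langle u,v\rangle|<t$, then

$$v\in K_u\qquad\text{and}\qquad\langle v,y\rangle\le1\ \text{ for all }y\in K_u.\tag{3}$$

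The inequality holds because it holds on $B$ and at $-u/t$.

(i) Half the squared distance to a closed convex set is convex and $1$-smooth. Consider the open set where $\|\theta\|<t$ or $|\langle u,\theta\rangle|<t\|\theta\|$. It contains every point from which $u$ is $t$-hidden. Its points with $\|\theta\|\le1$ lie in both $B$ and $K_u$. Its other points have distance $\|\theta\|-1$ from both sets, by (3) with $v=\theta/\|\theta\|$.

(ii) Let $h=(1-t)/(1+t)$, so that $h\le r$ and $1-th=r$. The set $(1-th)B+th(-u/t)$ is the ball of radius $r$ around $-hu$, and it lies in the convex hull. It also lies in the halfspace, since $r-h=t$.

(iii) If $\|\theta\|\le3$, then $\langle u,\theta+\rho u\rangle\ge\rho-3s$, and the halfspace gives the bound. Otherwise let $v=\theta/\|\theta\|$. Then $\langle v,\theta+\rho u\rangle\ge2$, so by (3) the distance is at least $1\ge\rho$. ∎

For the last lemma we use weighted Reed–Solomon decoding [10, 11], in the following form. Given $k\ge1$ and nonnegative integers $w_{x,y}$ indexed by $\mathbb F_q^2$, one can list all polynomials $P$ of degree at most $k$ satisfying

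$$\sum_xw_{x,P(x)}>\Big(k\sum_{x,y}w_{x,y}(w_{x,y}+1)\Big)^{1/2}$$

in time polynomial in $q$, $k$ and $\sum w_{x,y}$.

**Lemma 4 (decoding a direction).** *Let $q$ be a power of $4$, let $d=q^2$, and suppose $t=3k/\sqrt q<1$. For a polynomial $P$ over $\mathbb F_q$ of degree at most $k$, define the unit vector*

$$u_P=q^{-1/2}\sum_{x\in\mathbb F_q}e_{(x,P(x))}\in\mathbb R^d.$$

*Given a rational $\theta$, one can compute in polynomial time a list containing every $P$ for which $u_P$ is not $t$-hidden from $\theta$.*

*Proof.* For $\theta=0$, return the empty list. Otherwise set $w_{x,y}=\lfloor q(\theta_{x,y})_+/\|\theta\|\rfloor$, which can be computed exactly by comparing squares. Then $\sum w(w+1)\le2\sum w^2\le2q^2$. If $\langle u_P,\theta\rangle\ge t\|\theta\|$, then

$$\sum_xw_{x,P(x)}\ge3kq-q\ge2kq>q\sqrt{2k},$$

so the decoder lists $P$. Repeat with $-\theta$. ∎

### A.2 Proof of Theorem 1

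(a) Translate so that $\theta_{\rm ERM}=0$ and $\min\mathcal E=0$. Smoothness gives $\|\nabla\mathcal E\|^2\le2\beta\mathcal E$, so $\sqrt{2\mathcal E}$ is $\sqrt\beta$-Lipschitz. For any $\theta$, put $A_0=\sqrt{2G_\gamma(0)}$ and $A_\theta=\sqrt{2G_\gamma(\theta)}$. The Lipschitz bound and strong convexity give

$$A_0\le\sqrt\beta\,\gamma,\qquad A_0\le A_\theta+\sqrt\beta\,\|\theta\|,\qquad A_\theta\ge\sqrt\mu\,(\gamma+\|\theta\|).$$

Adding the first two inequalities and applying the third yields $2A_0\le(1+\sqrt\kappa)A_\theta$. Squaring proves the claim.

(b) Apply Lemma 1 with $s=t=t_0$ to the losses $\mu\gamma^2\mathcal E_u(\theta/\gamma)$, where $\mathcal E_u$ comes from Lemma 2. By (2), we may take $c=t_0^2/2$. ∎

### A.3 Proof of Theorem 2

Dilate the sets in Lemma 3 by $\lambda=\gamma/r$, which lies in $[\gamma,(1+t)\gamma]$. Being hidden is invariant under dilation. Part (ii) supplies $\theta^*$. By part (i), Lemma 1 and (2), some $u$ is $s$-hidden from $\hat\theta$ with the stated probability. On that event, part (iii) gives

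$$\operatorname{dist}(\hat\theta+\rho u,\lambda K_u)\ge\rho-\lambda(t+3s)$$

for all $\rho\le\gamma$. ∎

### A.4 Proof of Theorem 3

By Valiant and Vazirani [12], NP = RP if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of any uniquely satisfiable formula. Let $\Psi$ be such a formula in $k$ variables. Identify assignments with polynomials of degree less than $k$ whose coefficients are $0$ or $1$.

Let $q$ be the smallest power of $4$ such that $t=3k/\sqrt q\le t_0(\kappa,\varepsilon)$ and $d=q^2$ satisfies $d^\varepsilon>24k$. Then $d$ is polynomial in $k$. Let $u=u_P$, where $P$ is the satisfying assignment. For (a), use the losses of Lemma 2 with $\gamma=1$. For (b), use those of Lemma 3 with $\gamma=r$.

We can write a program for $\mathcal E_u$ without knowing $P$. On input $\theta$, it runs the decoder of Lemma 4 and checks whether a listed polynomial is a satisfying assignment of $\Psi$.

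- If one is, the program knows $u$ and evaluates $\mathcal E_u$ and its gradient.
- If none is, then $u$ is $t$-hidden from $\theta$. The program evaluates $\mathcal E_0$ and its gradient, which give the same answer.

Both evaluations take polynomial time. In particular, by rotational symmetry, projecting onto $K_u$ reduces to projecting onto a planar convex set bounded by three segments and two circular arcs.

Give this program to the supposed algorithm. We claim that $u$ is not $t$-hidden from any successful output $\hat\theta$. In case (a), this is Lemma 2. In case (b), $\alpha>8t$ and $r\ge1/2$ give $\alpha\gamma>4t$, and we may assume $\varepsilon\le1/4$, so that $\alpha\gamma\le1$. If $u$ were hidden, Lemma 3(iii) with $s=t$ would give $\mathcal E_u^{\alpha\gamma}(\hat\theta)>0$.

Decoding $\hat\theta$ therefore recovers the satisfying assignment with probability at least $2/3$. ∎

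### A.5 Proof of Theorem 4

By scaling, take $\gamma=\sqrt2-1$. Write $\theta=(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and let

$$K=\{z\ge0,\ \|x\|+z\le1\},\qquad\mathcal E=\tfrac12\operatorname{dist}(\cdot,K)^2 .$$

The set $K$ contains the $\gamma$-ball around $(0,\gamma)$, and $\operatorname{rad}(x,z)\le z_+$. Let $\Pi$ be the projection onto $K$. The noiseless part of (1) is the map $S=(1-\eta)\mathrm{Id}+\eta\Pi$. Let $\zeta_j\in[0,1]$ be the last coordinate of $\Pi\theta_j$.

**Step 1: a planar potential.** Associate with $\theta$ its profile $w=(\ell,z)$, where $\ell=\|x\|$. The map $\Pi$ preserves the direction of $x$. On profiles, it acts as the projection onto the triangle with vertices $(\pm1,0)$ and $(0,1)$. We keep the names $\Pi$ and $S$ for the planar maps. The points that project to the vertex $e=(1,0)$ are those with $\ell\ge1$ and $z\le\ell-1$. Define

$$M=\{(\ell,z):\ell\ge1,\ 2z\le\ell-1\},\qquad Y(w)=\operatorname{dist}(w,M).$$

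All of $M$ projects to $e$, so $S(M)\subseteq M$. Since $S$ is nonexpansive,

$$Y(Sw)\le Y(w).\tag{4}$$

Outside $M$, the gradient of $Y$ is a unit vector in the cone generated by $(-1,0)$ and $(-1,2)$. Its first coordinate is therefore at most $-1/\sqrt5$. Convexity of $Y^2$ gives, for all $w$ and $b\ge0$,

$$Y(w-be)^2\ge Y(w)^2+\tfrac{2}{\sqrt5}\,b\,Y(w).\tag{5}$$

For $\ell>0$, the height $\zeta$ of $\Pi w$ satisfies

$$\zeta\le2\sqrt5\,Y(w)/\ell.\tag{6}$$

If $\ell\le2$, this follows from $\zeta\le\|\Pi w-e\|\le Y(w)$. If $\ell>2$ and $\zeta>0$, then $z>\ell-1$. Hence $Y(w)\ge(2z-\ell+1)/\sqrt5\ge\ell/(2\sqrt5)$, and (6) follows from $\zeta\le1$.

**Step 2: the effect of noise.** Condition on $\theta_j$, and let $(\ell,z)$ be the profile of $S\theta_j$. Split the horizontal noise into its radial and orthogonal parts, choosing any radial direction if $\ell=0$. The next profile is

$$w_{j+1}=(\ell',\,z+\sigma Z_2),\qquad\ell'=\sqrt{(\ell+\sigma Z_1)^2+\sigma^2X_{j+1}}.$$

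Here $Z_1,Z_2$ are standard normal, $X_{j+1}\sim\chi^2_{d-2}$, and all three are independent.

Put $\tilde w=(\ell+\sigma Z_1,\,z+\sigma Z_2)$. Since $Y^2$ is $2$-smooth, (4) gives

$$\mathbb E\big[Y(\tilde w)^2\mid\theta_j\big]\le Y(w_j)^2+2\sigma^2.$$

Also $\tilde w=w_{j+1}-be$, where

$$b\ge\ell'-|\ell+\sigma Z_1|\ge\frac{\sigma^2X_{j+1}}{2\ell'}.$$

By (5) and (6),

$$Y(\tilde w)^2\ge Y(w_{j+1})^2+\tfrac1{10}\sigma^2X_{j+1}\zeta_{j+1}.$$

Taking expectations and summing over $j=0,\dots,T-1$ yields

$$\sum_{j=1}^T\mathbb E[X_j\zeta_j]\le20T+10\,Y(w_0)^2/\sigma^2 .$$

Chebyshev's inequality gives $\mathbb P(X_j<(d-2)/2)\le8/(d-2)$. Since $\zeta_j\le1$, we obtain $\mathbb E\zeta_j\le(2\mathbb E[X_j\zeta_j]+8)/(d-2)$. Thus

$$\limsup_{T\to\infty}\frac1T\sum_{j=1}^T\mathbb E\zeta_j\le\frac{48}{d-2}.$$

**Step 3: the average.** Summing (1) gives

$$\bar\theta_T-\frac1T\sum_{j=1}^T\Pi\theta_j=\frac{\theta_1-\theta_{T+1}+\sigma\sum_{j=1}^Tg_j}{\eta T}.$$

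The sequence $\mathbb E\|\theta_j\|$ is bounded, because $\mathbb E\|\theta_{j+1}\|\le(1-\eta)\mathbb E\|\theta_j\|+\eta+\sigma\sqrt d$. So the right side tends to zero in $L^1$. Therefore

$$\limsup_{T\to\infty}\mathbb E\operatorname{rad}(\bar\theta_T)\le\frac{48}{d-2}\le\frac{120\gamma}{d-2}.\qquad∎$$

### A.6 Proof of Theorem 5 and Corollary 6

Put $\rho=(1-\delta)t\gamma$ and $F_j=\mathcal E(y_j)$. Let $\theta^*$ minimize $\mathcal E^\gamma$ over $\|\theta\|\le R\gamma$, with value $F^*$.

**The probes dominate the smaller ball.** Condition on $\theta_j$. Let $\theta_j+\Delta$ maximize $\mathcal E$ over the $\rho$-ball around $\theta_j$, and let $v$ be the gradient there. If $v=0$, this point is a global minimizer, so $F_j\ge\mathcal E^\rho(\theta_j)$.

Otherwise, each probe direction $\xi$ satisfies $\langle v,\xi\rangle\ge t\|v\|$ with probability $p(t)$. For such a direction, convexity gives

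$$\mathcal E\big(\theta_j+(1-\delta)\gamma\xi\big)\ge\mathcal E^\rho(\theta_j)+\langle v,(1-\delta)\gamma\xi-\Delta\rangle\ge\mathcal E^\rho(\theta_j).$$

Hence, with probability at least $1-Te^{-mp(t)}$, every executed step satisfies

$$\mathcal E^\rho(\theta_j)\le F_j.\tag{7}$$

**The probe values are small on average.** If some $v_j=0$, then $F_j=\min\mathcal E\le F^*$, and (7) finishes the proof. Otherwise, convexity and $\|y_j-\theta_j\|=(1-\delta)\gamma$ give

$$F^*\ge\mathcal E\Big(\theta^*+\gamma\frac{v_j}{\|v_j\|}\Big)\ge F_j+\langle v_j,\theta^*-\theta_j\rangle+\delta\gamma\|v_j\|.$$

Since $\eta_j\|v_j\|=\delta\gamma$, it follows that

$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2-2\eta_j(F_j-F^*)-\delta^2\gamma^2 .$$

Summing gives $2\sum_j\eta_j(F_j-F^*)\le(R^2-T\delta^2)\gamma^2\le0$. The function $\mathcal E^\rho$ is convex, so by (7),

$$\mathcal E^\rho(\hat\theta)\le\frac{\sum_j\eta_jF_j}{\sum_j\eta_j}\le F^*.$$

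This proves Theorem 5.

**The corollary.** Fix $\delta\in(0,1)$. For the upper bound, run Algorithm 1 with

$$t=\frac{\alpha}{1-\delta},\qquad T=\lceil(R/\delta)^2\rceil,\qquad m=\Big\lceil\frac{\ln(3T)}{p(t)}\Big\rceil.$$

It succeeds with probability at least $2/3$. By (2),

$$\ln Q^*\le\ln(mT)\le(1+o(1))\frac{\alpha^2d}{2(1-\delta)^2}.$$

For the lower bound, apply Theorem 2 with $t=(1-\delta)\alpha$ and $s=3/\sqrt d$. Eventually $s\le t$ and $(1+t)(t+3s)<\alpha$. On the event in that theorem, $\mathcal E^{\alpha\gamma}(\hat\theta)>0=F^*$, so the algorithm fails. Success with probability $2/3$ therefore requires

$$2Qe^{-dt^2/2}+2e^{-9/2}\ge\tfrac23 .$$

This gives $\ln Q^*\ge(1-\delta)^2\alpha^2d/2-O(1)$. Letting $\delta\to0$ completes the proof. ∎
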